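# Uniqueness in the Mean Field Increase-Decrease Game Characterizes Polymatroidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers who expect to be paid for load reductions in a redispatch market have a reason to buy more in the day-ahead market. Silani and Tindemans modeled this behavior as a stochastic mean field game. They proved that it has a unique Nash equilibrium when there is one capacity constraint and congestion is not certain. We study the single-period game on any full-dimensional convex network with finite hosting capacity, where reductions at a bus are paid the highest offer accepted there. For positive utility densities and a continuous nondecreasing supply function, an equilibrium always exists, and we determine exactly which networks guarantee uniqueness. Call a network polymatroidal if, after one fixed rescaling of the buses, the flexible loads it can host always form a polymatroid. On such a network, all equilibria have the same day-ahead price and real-time consumption, even under certain congestion. If the network is uncongested at every demand level with positive probability, the equilibrium is unique. On every other network, some instance satisfying this condition has two equilibria with different day-ahead prices. In particular, under DC power flow with finite line limits and consumers at every non-slack bus, uniqueness is guaranteed in this sense if and only if the network is radial.

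**Index Terms:** Increase-decrease game, mean field game, redispatch, polymatroid.

## I. Introduction

A Distribution System Operator (DSO) can relieve congestion by buying back energy that consumers have purchased day-ahead. Consumers who foresee this may buy energy mainly in order to sell it back. This is the increase-decrease game, and it does not require market power [2]. To predict the cost of a redispatch market, one needs to know whether this game has one equilibrium or several.

The game has been analyzed in several settings. In [3], it is shown for general networks that, with many producers and no uncertainty, zonal pricing with counter-trading gives the efficient dispatch but leads to additional payments. In [4], equilibria under imperfect competition are computed by mixed-integer programming. In [5], gaming is shown to persist in a two-region model with private costs and uncertain network constraints. In [6], connection agreements are studied as a countermeasure against one strategic provider. The closest work is that of Silani and Tindemans [1], whose model we extend. They consider a large population of consumers and a random inflexible load behind a single capacity constraint, and prove existence and uniqueness of the Nash equilibrium when congestion is not certain.

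Uniqueness has been linked to combinatorial structure in other models. In [7], competitive equilibria of a one-stage market with DC power flow are shown to be unique on trees under mild assumptions, but not on general networks. In [8], [9], polymatroid strategy spaces are shown to give uniqueness in atomic splittable congestion games, and [8] gives counterexamples for non-matroid systems. Our theorem follows this pattern. However, those results concern games without a redispatch stage and do not apply here.

With several constraints, purchases at one bus change the redispatch price, and hence the incentive to buy, at other buses. The scalar monotonicity argument of [1] is then unavailable. To our knowledge, the networks on which uniqueness survives have not been identified. Under the regularity conditions of Assumption 1 below, our contributions are as follows:

1. An equilibrium exists on every convex network (Theorem 2).
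2. On polymatroidal networks, the day-ahead price and real-time consumption are unique for every load distribution. An equilibrium that leaves spare capacity with positive probability is the only one (Theorem 3). This contains the uniqueness theorem of [1].
3. Every other convex network admits an instance with two equilibrium prices, even with uncertain congestion and strictly increasing supply (Theorem 4).
4. Radial networks with active power limits are polymatroidal, whereas meshed DC networks with finite line limits never are. Voltage limits can destroy the property on a radial feeder (Corollaries 1 and 2).

### A. Notation

The set of buses is $\mathcal V=\{1,\dots,m\}$. We write $e_n$ for a unit vector, $\mathbf 1_S$ for the indicator vector of $S\subseteq\mathcal V$, $\mathbf 1=\mathbf 1_{\mathcal V}$, and $y(S)=\sum_{n\in S}y_n$. Vector inequalities, the product $\circ$, the minimum $\wedge$ and the maximum $\vee$ are componentwise, and $[0,x]=\{y:0\le y\le x\}$. The tangent cone of a convex set $F$ at $z\in F$ is the closure of $\bigcup_{\lambda>0}\lambda(F-z)$.

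## II. Model Description

A *network* is described by the set $F\subset\mathbb R^m$ of bus loads that it can carry securely. The inflexible load, after any emergency shedding, is a random vector $D\in F$. For $d\in F$, the *hosting set*
$$K(d)=\{y\ge0:\ d+y\in F\}$$
consists of the flexible loads that can be added to $d$. We write $K=K(D)$.

Each bus has a continuum of price-taking consumers (agents), each with a utility $u$ per unit of energy. Let $\eta_n(u)$ be the density of flexible demand with utility $u$ at bus $n$. If total flexible purchases are $s$, the day-ahead price is $f(s)$. In the notation of [1], $f(s)=f^{\mathrm d}(d_0+s)$.

**Assumption 1 (Network, utilities and supply).**

- (i) $F$ is closed and convex with nonempty interior, and $K(d)$ is bounded for every $d\in F$.
- (ii) Each $\eta_n$ is integrable, positive on an interval $[u_n^{\min},u_n^{\max}]$ with $0\le u_n^{\min}<u_n^{\max}<\infty$, and zero elsewhere.
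- (iii) $f$ is continuous and nondecreasing.

Assumption 1 holds throughout. An *instance* on $F$ consists of the densities, the supply function and the law of $D$.

In Stage 1, the agents with utility $u$ at bus $n$ buy a fraction $\xi_n(u)\in[0,1]$ of their maximum energy. The measurable functions $\xi=(\xi_n)$ form a *profile*. Profiles that agree almost everywhere on the supports of the densities are identified. Put
$$\phi_n^\xi(u)=\int_u^\infty\xi_n(t)\eta_n(t)\,dt .$$
The *volume* of $\xi$ is the vector $x$ with $x_n=\phi_n^\xi(0)$, and the day-ahead price is $\pi=f(x(\mathcal V))$.

In Stage 2, $D$ is revealed and each agent offers to give up its purchase at its utility, as in [1, Lemma 1]. For $0\le s<x_n$, let
$$v_n^\xi(s)=\sup\{u:\phi_n^\xi(u)>s\}.$$
This is the highest offer that must be accepted to reduce consumption at bus $n$ to $s$. The function $v_n^\xi$ is right-continuous and strictly decreasing, and $\phi_n^\xi(v_n^\xi(s))=s$.

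The DSO restores security by accepting offers of least total value. The real-time consumption is therefore
$$Y^\xi=\arg\max\Big\{\sum_n\int_0^{y_n}v_n^\xi(s)\,ds:\ y\in K\cap[0,x]\Big\}.\tag{1}$$
It is unique by strict concavity, and measurable in $D$ by the measurable maximum theorem. Reductions at bus $n$ are paid the highest offer accepted there:
$$\Pi_n=\begin{cases}v_n^\xi(Y_n^\xi),&\text{if } Y_n^\xi<x_n,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$

The model of [1] is the case $m=1$ and $F=(-\infty,c]$, with the inflexible load truncated at the capacity $c$.

## III. Mean Field Game Approach

We first reduce the game to a finite-dimensional condition. We then prove existence, uniqueness on polymatroidal networks, and the converse.

### A. Individual agent strategy

The following lemma is the bid formula of [1, Theorem 1], applied at each bus.

**Lemma 1 (Bid price function).** An agent with utility $u$ at bus $n$ has expected welfare $\beta_n(u)-\pi$ per unit purchased, where
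$$\beta_n(u)=\mathbb E[\max(u,\Pi_n)].$$
Let $\ell_n$ be the essential infimum of $\Pi_n$. Then $\beta_n$ is continuous, constant for $u\le\ell_n$, and strictly increasing for $u\ge\ell_n$.

*Proof.* A purchased unit is consumed or sold back, whichever is worth more. The remaining claims follow from $\beta_n(u')-\beta_n(u)=\int_u^{u'}\Pr(\Pi_n\le t)\,dt$. ∎

**Definition 1 (Nash equilibrium).** A profile is a Nash equilibrium if, for every $n$ and almost every $u\in[u_n^{\min},u_n^{\max}]$, we have $\xi_n(u)=1$ when $\beta_n(u)>\pi$ and $\xi_n(u)=0$ when $\beta_n(u)<\pi$.

### B. Ordering of agent strategies

Let $\phi_n(u)=\int_u^\infty\eta_n(t)\,dt$ and $\bar x_n=\phi_n(0)$. Let $v_n:[0,\bar x_n]\to[u_n^{\min},u_n^{\max}]$ be the inverse of $\phi_n$. It is continuous and strictly decreasing, and it is positive on $[0,\bar x_n)$. In the *threshold profile* with volume $x$, exactly the agents with $u>v_n(x_n)$ buy at bus $n$. Define
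$$\mathcal U(y)=\sum_n\int_0^{y_n}v_n(s)\,ds,\qquad Y(x)=\arg\max_{y\in K\cap[0,x]}\mathcal U(y),\qquad b_n(x)=\mathbb E[v_n(Y_n(x))].$$
We will show that equilibrium volumes are characterized by the following conditions, for all $n$:
$$b_n(x)\le f(x(\mathcal V))\ \text{ if }x_n<\bar x_n,\qquad b_n(x)\ge f(x(\mathcal V))\ \text{ if }x_n>0.\tag{3}$$

**Theorem 1 (Reduction to threshold profiles).**

- (i) The volume $x$ of any Nash equilibrium satisfies (3). Almost surely, its real-time consumption is $Y(x)$, and the agents who consume at bus $n$ are those with $u>v_n(Y_n(x))$.
- (ii) If $x\in[0,\bar x]$ satisfies (3), the threshold profile with volume $x$ is a Nash equilibrium.
- (iii) If, in addition, $\Pr(x\in K)>0$, no other Nash equilibrium has volume $x$.

*Proof.* Suppose first that $\xi_n$ has threshold form. Then $v_n^\xi=v_n$ on $[0,x_n)$, and (2) gives $\max(v_n(x_n),\Pi_n)=v_n(Y_n^\xi)$. Hence
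$$\beta_n(v_n(x_n))=\mathbb E[v_n(Y_n^\xi)].$$
Since $\beta_n$ is continuous and nondecreasing, Definition 1 holds at bus $n$ if and only if (3) holds there with $\mathbb E[v_n(Y^\xi_n)]$ in place of $b_n(x)$. A threshold profile has $Y^\xi=Y(x)$, so (ii) follows.

Next, let $\xi$ be an equilibrium in which $\xi_n$ does not have threshold form. Then $\beta_n=\pi$ on a nondegenerate subinterval of $[u_n^{\min},u_n^{\max}]$. By Lemma 1, we have $\ell_n>u_n^{\min}\ge0$, $\mathbb E[\Pi_n]=\pi$, and $\xi_n=1$ above $\ell_n$. Thus, almost surely, $Y_n^\xi<x_n$ and $v_n^\xi(Y_n^\xi)=\Pi_n\ge\ell_n$. Because $\phi_n^\xi=\phi_n$ on $[\ell_n,\infty)$, we get $v_n^\xi=v_n$ on $[0,Y_n^\xi]$. In particular, $\mathbb E[v_n(Y_n^\xi)]=\pi$.

At both kinds of bus, the agents who consume are those with $u>v_n(Y^\xi_n)$. By right-continuity of $v_n^\xi$, the objective in (1) has the same one-sided partial derivatives at $Y^\xi$ as $\mathcal U$. Both objectives are separable and concave, and the feasible sets agree. Hence $Y^\xi=Y(x)$ almost surely, which proves (i).

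Finally, all redispatch prices vanish when $x\in K$. If this has positive probability, then $\ell_n=0$ for all $n$, so every $\xi_n$ has threshold form. This proves (iii). ∎

### C. Stochastic mean field game

We use the following standard form of the maximum theorem.

**Lemma 2 (Stability of redispatching).** Let $Q^j$ and $Q$ be nonempty compact convex subsets of $[0,\bar x]$. Suppose that all limit points of sequences $y^j\in Q^j$ lie in $Q$, and that every point of $Q$ is the limit of such a sequence. Then the maximizer of $\mathcal U$ on $Q^j$ converges to its maximizer on $Q$.

*Proof.* Any limit point of the maximizers lies in $Q$. By continuity, it is at least as good as every point of $Q$. The claim follows from strict concavity and compactness. ∎

**Theorem 2 (Existence of a Nash equilibrium).** Under Assumption 1, every instance has a Nash equilibrium.

*Proof.* Fix $D$ and let $x^j\to x$. For $y\in K\cap[0,x]$, let $\theta_j$ be the largest number in $[0,1]$ with $\theta_jy\le x^j$. Then $\theta_j\to1$, and $\theta_jy\in K$ because $K$ is convex and contains $0$. As $K$ is also closed, Lemma 2 gives $Y(x^j)\to Y(x)$. By bounded convergence, $b$ is continuous.

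By Brouwer's theorem, the map that sends $x$ to the projection of $x+b(x)-f(x(\mathcal V))\mathbf 1$ onto $[0,\bar x]$ has a fixed point. That point satisfies (3), so Theorem 1(ii) applies. ∎

A *polymatroid* is a set of the form
$$\{y\ge0:\ y(S)\le\rho(S)\text{ for all }S\subseteq\mathcal V\},$$
where $\rho$ is real-valued and nondecreasing, $\rho(\emptyset)=0$, and $\rho$ is submodular:
$$\rho(S\cup R)+\rho(S\cap R)\le\rho(S)+\rho(R).$$
In this case $\rho(S)$ is the maximum of $y(S)$ over the polymatroid. We use two standard facts [10], [11].

- **(P1)** For a point $y$ of a polymatroid, the *tight* sets, those with $y(S)=\rho(S)$, are closed under union and intersection.
- **(P2)** Let $Q\subset\mathbb R_{\ge0}^m$ be nonempty and compact, with $[0,y]\subseteq Q$ for all $y\in Q$. Then $Q$ is a polymatroid if and only if, for each $x\ge0$, all maximal vectors of $Q\cap[0,x]$ have the same coordinate sum.

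**Definition 2 (Polymatroidal network).** The network $F$ is *polymatroidal* if there is $w\in\mathbb R_{>0}^m$ such that $w\circ K(d)$ is a polymatroid for every $d\in F$.

The next lemma shows that, on such a network, a bus that buys more can be crowded out only by a bus with a strictly higher scaled threshold. The first half of its proof is the usual exchange argument for polymatroids [11].

**Lemma 3 (Crowding out).** Let $F$ be polymatroidal with weights $w$. Fix $D$, and put $y=Y(x)$ and $y'=Y(x')$. If $x_n<x'_n$ and $y_n>y'_n$, then there is a bus $k$ with
$$y'_k>x_k\qquad\text{and}\qquad \frac{v_k(x_k)}{w_k}>\frac{v_n(x_n)}{w_n}.$$

*Proof.* In the variables $w\circ y$, the marginal utility at bus $i$ is divided by $w_i$. We may therefore take $w=\mathbf 1$.

Since $y'_n<x'_n$ and $v_n(y'_n)>0$, optimality of $y'$ implies that $n$ lies in a set that is tight at $y'$. By (P1), there is a smallest such set $S$. There is also a largest set $R$ that is tight at $y$ and does not contain $n$. Then
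$$y(S\setminus R)\le\rho(S\cup R)-\rho(R)\le\rho(S)-\rho(S\cap R)\le y'(S\setminus R).$$
As $n\in S\setminus R$ and $y_n>y'_n$, some $k\in S\setminus R$ has $y_k<y'_k$.

Every set that is tight at $y'$ and contains $n$ also contains $k$. Hence $y'+\varepsilon(e_n-e_k)\in K\cap[0,x']$ for small $\varepsilon>0$. Optimality of $y'$ gives the middle inequality in
$$v_k(y_k)>v_k(y'_k)\ge v_n(y'_n)>v_n(y_n).\tag{4}$$

Every set that is tight at $y$ and contains $k$ also contains $n$. Hence $y+\varepsilon(e_k-e_n)\in K$ for small $\varepsilon>0$. If $y_k<x_k$, this point would be feasible and, by (4), better than $y$. Therefore $x_k=y_k<y'_k$, and (4) gives $v_k(x_k)>v_n(y_n)\ge v_n(x_n)$. ∎

The following assumption is used only where it is stated.

**Assumption 2 (Possible absence of congestion).** $\Pr([0,\bar x]\subseteq K)>0$.

**Theorem 3 (Uniqueness on polymatroidal networks).** Let Assumption 1 hold and let $F$ be polymatroidal.

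- (i) All Nash equilibria of an instance have the same day-ahead price and, almost surely, the same real-time consumption.
- (ii) Suppose that some equilibrium volume $x$ leaves spare capacity with positive probability, that is,
$$\Pr\big((x+\varepsilon\mathbf 1)\wedge\bar x\in K\text{ for some }\varepsilon>0\big)>0.\tag{5}$$
Then the Nash equilibrium is unique. In particular, it is unique under Assumption 2.

*Proof.* Let $x$ and $x'$ satisfy (3), with prices $\pi\le\pi'$. Write $Y=Y(x)$ and $Y'=Y(x')$. By (3),
$$x_n<x'_n\quad\Longrightarrow\quad b_n(x)\le\pi\le\pi'\le b_n(x').\tag{6}$$

Let $I=\{n:\Pr(Y'_n>x_n)>0\}$. Suppose that $I\ne\emptyset$, and choose $n\in I$ maximizing $v_n(x_n)/w_n$. Then $x_n<x'_n$. Almost surely, every bus $k$ with $Y'_k>x_k$ belongs to $I$. Lemma 3 and the choice of $n$ therefore give $Y_n\le Y'_n$ almost surely. Moreover, $Y_n\le x_n<Y'_n$ with positive probability. Thus $b_n(x)>b_n(x')$, contradicting (6). Hence $I=\emptyset$, which means that $Y'\le x$ almost surely.

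If $\pi<\pi'$, then $x(\mathcal V)<x'(\mathcal V)$, so $x_n<x'_n$ for some $n$. Since $I=\emptyset$, Lemma 3 again gives $Y_n\le Y'_n$ almost surely. Then $b_n(x)\ge b_n(x')$, which contradicts (6). Therefore $\pi=\pi'$.

We may now exchange the two equilibria and obtain $Y\le x'$ almost surely. Each of $Y$ and $Y'$ is thus feasible in the problem solved by the other, so $Y=Y'$. With Theorem 1(i), this proves (i).

On the event in (5), we have $x\in K$ and hence, almost surely, $Y'=Y=x$. This gives $x'\ge x$. If $x'_n>x_n$, then on that event $Y'$ could be improved by raising its $n$th coordinate. Hence $x'=x$, and Theorem 1(iii) proves (ii). ∎

**Remark 1 (The single-constraint case).** For $m=1$, the interior case of (3) is the scalar equation of [1, Theorem 3]. In [1], the load has a density and congestion has probability less than one, which implies (5). Thus Theorems 2 and 3 contain [1, Theorem 4]. Part (i) also covers certain congestion, where multiple equilibria can occur [1, Section III-D]. It shows that they differ only in purchases that are almost surely sold back.

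### D. Networks that are not polymatroidal

Call $F$ *ambiguous* if some instance on $F$ has two Nash equilibria with different day-ahead prices and has all of the following properties:

- Assumption 2 holds, and $D$ takes finitely many values.
- The densities are piecewise constant.
- The supply function is affine, strictly increasing, and positive on $[0,\bar x(\mathcal V)]$.

We will show that every network that is not polymatroidal is ambiguous, by magnifying $F$ near its boundary. A *local scenario* is a set
$$Q=\{y\ge0:\ y-y^\circ\in T\},$$
where $T$ is a tangent cone of $F$ and $-y^\circ\in\operatorname{int}T$. Its *outcome at $x$* is the maximizer of $\mathcal U$ on $Q\cap[0,x]$.

A point $y\in Q\cap[0,x]$ is the outcome if there is a vector $\nu$ such that
$$\nu\cdot(\tilde y-y)\le0\ \text{ for all }\tilde y\in y^\circ+T,\qquad v_i(y_i)\ge\nu_i\ \text{ for all }i,\text{ with equality if }y_i<x_i.\tag{7}$$
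Indeed, (7) gives $\nabla\mathcal U(y)\cdot(\tilde y-y)\le0$ for all feasible $\tilde y$.

We specify a population by prescribing positive, strictly decreasing values of each $v_i$ at finitely many positive points. We then take $\bar x_i$ to be the largest of these points, choose a larger value for $v_i(0)$, and interpolate linearly. The resulting density is piecewise constant and satisfies Assumption 1.

**Lemma 4 (Construction of two equilibria).** Consider such a population and volumes $x,x'>0$ with $x\vee x'=\bar x$. Let $Q_1,\dots,Q_L$ be local scenarios whose outcomes $y^j$ at $x$ and $y'^j$ at $x'$ are strictly positive. Put
$$\Delta_n=\sum_{j=1}^L\big[v_n(y'^j_n)-v_n(y^j_n)\big].$$
Suppose that there is a number $\delta$ with
$$\delta\,\big(x'(\mathcal V)-x(\mathcal V)\big)>0,\qquad(\Delta_n-\delta)(x'_n-x_n)>0\ \text{ whenever }x_n\ne x'_n.\tag{8}$$
Then $F$ is ambiguous.

*Proof.* Dividing all energy quantities by $\lambda$ turns an instance on $\lambda F$ into an instance on $F$ with the same prices. It therefore suffices to work on $\lambda F$ for one large $\lambda$.

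Let $Q_j$ be defined by $y^\circ$ and the tangent cone $T$ at $z$. The convex sets $\lambda(F-z)$ increase with $\lambda$, and their union contains $\operatorname{int}T$. For large $\lambda$, the load $\lambda z-y^\circ$ thus lies in $\lambda F$, and its hosting set is
$$Q_j^\lambda=\{y\ge0:\ y-y^\circ\in\lambda(F-z)\}\subseteq Q_j.$$
If $y\in Q_j$ and $0\le\theta<1$, then $\theta y-y^\circ\in\operatorname{int}T$, so $\theta y\in Q_j^\lambda$ for large $\lambda$. By Lemma 2, the outcomes of $Q_j^\lambda$ converge to those of $Q_j$. For large $\lambda$, they are therefore positive and satisfy (8). From now on, $y^j$ and $y'^j$ denote these outcomes.

Since $F$ has an interior point, for large $\lambda$ the network $\lambda F$ has a hosting set containing $[0,\bar x]$. It also has the hosting set $\{0\}$, because $K(d+y)=\{0\}$ whenever $y$ is maximal in the compact set $K(d)$. Give these two sets the weights $\gamma>0$ and $1$, respectively, and give each $Q_j^\lambda$ the weight $1$. Dividing by $\Gamma=L+1+\gamma$ defines the law of $D$, and Assumption 2 holds.

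Put
$$s_n=\sum_jv_n(y^j_n)+\gamma v_n(x_n),\qquad s'_n=\sum_jv_n(y'^j_n)+\gamma v_n(x'_n).$$
By (8), we can fix $\gamma$ so small that $s'_n-s_n-\delta$ has the sign of $x'_n-x_n$ whenever $x_n\ne x'_n$.

Choose $\varepsilon>0$ smaller than every coordinate of every $y^j$ and $y'^j$. Redefine $v_n$ linearly on $[0,\varepsilon]$, keeping $v_n(\varepsilon)$ and setting
$$v_n(0)=M-\min(s_n,\,s'_n-\delta).$$
For large $M$, the function $v_n$ is still strictly decreasing. Near each $y^j$ and $y'^j$, the objective $\mathcal U$ changes only by a constant. By concavity, the outcomes are unchanged, and so are $s_n$ and $s'_n$. Consequently,
$$\Gamma b_n(x)=s_n+v_n(0)\ge M,\qquad \Gamma b_n(x')=s'_n+v_n(0)\ge M+\delta.$$
If $x_n<\bar x_n$, then $x_n<x'_n$ and the first inequality is an equality. If $x'_n<\bar x_n$, then $x'_n<x_n$ and the second is an equality.

Let $f$ be the affine function with $f(x(\mathcal V))=M/\Gamma$ and $f(x'(\mathcal V))=(M+\delta)/\Gamma$. It is strictly increasing by (8), and it is positive on $[0,\bar x(\mathcal V)]$ for large $M$. Both $x$ and $x'$ satisfy (3), at different prices. ∎

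We now give two ways of meeting (8). In the first, additional consumption at one bus makes room at another.

**Lemma 5 (Complementary buses).** Let $T=\{h:Ah\le0\}$ be a tangent cone of $F$, where $Ay^\circ>0$ for some $y^\circ>0$. Let $h\in T$ have support $J$, and let $A_h$ consist of the rows of $A$ orthogonal to $h$. Suppose that:

- (a) $h_k>0$ and $h_n>0$ for two buses $k\ne n$;
- (b) every vector supported on $J$ and annihilated by $A_h$ is a multiple of $h$;
- (c) the sum $\nu$ of the rows of $A_h$ is positive on $J\setminus\{k\}$.

Then $F$ is ambiguous.

*Proof.* We use the single local scenario given by $T$ and $y^\circ$. Put $y=y^\circ$ and $y'=y^\circ+h$, scaling $h$ so that $y'>0$.

Define $g\in\mathbb R^J$ by $g_i=-h_i$ for $i\ne k$, with $g_k$ chosen so that $g\cdot h=0$. By (b), $g$ is the restriction to $J$ of a linear combination of the rows of $A_h$. Add $\varepsilon$ times this combination to $\nu$ and call the result $\nu'$. For small $\varepsilon>0$, it is a positive combination of the rows of $A_h$, and
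$$\nu'_i=\nu_i-\varepsilon h_i>0\qquad(i\in J\setminus\{k\}).$$
Both $\nu$ and $\nu'$ are nonpositive on $T$ and orthogonal to $h$. Hence the first condition in (7) holds for $(y,\nu)$ and for $(y',\nu')$.

Put $\delta=-\varepsilon h_n/2<0$, and let $H>0$ exceed all entries of $\nu$ and $\nu'$. Define the volumes and the population as follows.

| Bus | Entry of $x$ | Entry of $x'$ | Prescribed values |
|---|---|---|---|
| $i\notin J$ | $y_i$ | $y_i$ | $v_i(y_i)=H$ |
| $i\in J\setminus\{k,n\}$ | $y_i\vee y'_i$ | $y_i\vee y'_i$ | $v_i(y_i)=\nu_i,\ v_i(y'_i)=\nu'_i$ |
| $k$ | $y_k$ | $y'_k$ | $v_k(y_k)=H-\delta/2,\ v_k(y'_k)=H$ |
| $n$ | $y'_n+2h_k$ | $y'_n$ | $v_n(y_n)=\nu_n,\ v_n(y'_n)=\nu'_n,\ v_n(x_n)=\nu'_n/2$ |

The prescribed values are positive and strictly decreasing in the argument, and $x\vee x'=\bar x$. By (7), the outcomes at $x$ and $x'$ are $y$ and $y'$. The volumes differ only at $k$ and $n$, where
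$$x'_k-x_k=h_k>0,\qquad \Delta_k-\delta=-\delta/2>0,$$
$$x'_n-x_n=-2h_k<0,\qquad \Delta_n-\delta=\delta<0.$$
Also, $x'(\mathcal V)-x(\mathcal V)=-h_k<0$. Thus (8) holds and Lemma 4 applies. ∎

In the second construction, several buses raise each other's redispatch prices in a cycle. Call $a\ne0$ a *tangent normal* of $F$ if the tangent cone at some point of $F$ is $\{h:a\cdot h\le0\}$. The tangent normals of a polyhedron are its outer facet normals.

An *inconsistent cycle* consists of distinct buses $n_1,\dots,n_L$, with $L\ge2$ and $n_{L+1}=n_1$, and nonnegative tangent normals $a^1,\dots,a^L$, such that $a^j$ is positive at $n_j$ and $n_{j+1}$ and
$$\prod_{j=1}^L\frac{a^j_{n_{j+1}}}{a^j_{n_j}}\ne1.\tag{9}$$

**Lemma 6 (Inconsistent cycles).** If $F$ has an inconsistent cycle, it is ambiguous.

*Proof.* Take a shortest inconsistent cycle. Label its buses $1,\dots,L$, with indices modulo $L$. Reversing it if necessary, we may write the product in (9) as $\kappa^L$ with $\kappa>1$.

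Each $a^j$ vanishes at every bus $i$ of the cycle other than $j$ and $j+1$. Otherwise, $a^j$ would close the two shorter cycles $j+1,\dots,i$ and $i,\dots,j$. Their products multiply to $\kappa^L$, so one of them would be inconsistent.

By the definition of $\kappa$, there are $t_1,\dots,t_L>0$ with
$$t_j/a^j_j=\kappa\,t_{j+1}/a^j_{j+1}\qquad(j=1,\dots,L).\tag{10}$$
Choose $\varepsilon>0$ such that $\varepsilon_j:=\varepsilon a^j_j/a^j_{j+1}<1$ for all $j$. Put $x=3\cdot\mathbf 1$ and $x'=x+\varepsilon\mathbf 1_{\{1,\dots,L\}}$. For a small $\alpha>0$, prescribe on the cycle
$$v_j(1)=t_j+\alpha,\quad v_j(2)=t_j,\quad v_j(3)=t_j-\alpha,\quad v_j(3+\varepsilon)=t_j-\alpha-\alpha^2.$$
Off the cycle, prescribe $v_i(3)=H$ with $H$ large.

Let $y^j$ be $x$ with coordinate $j+1$ replaced by $2$. Let $y'^j$ be $x'$ with coordinate $j+1$ replaced by $2-\varepsilon_j$. Then $a^j\cdot y'^j=a^j\cdot y^j>0$, so
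$$Q_j=\{y\ge0:\ a^j\cdot y\le a^j\cdot y^j\}$$
is a local scenario.

We claim that its outcomes at $x$ and $x'$ are $y^j$ and $y'^j$. In (7), take $\nu$ to be the multiple of $a^j$ that gives equality at bus $j+1$. Every other bus consumes its full purchase, so only inequalities remain to be checked. At bus $j$, the inequality follows from (10) for small $\alpha$. At the other buses of the cycle, $\nu_i=0$. Off the cycle, it holds for large $H$. This proves the claim.

It follows that $\Delta_{j+1}=\alpha\varepsilon_j-(L-1)\alpha^2$, which is positive for small $\alpha$. Hence (8) holds for any sufficiently small $\delta>0$, and Lemma 4 applies. ∎

**Theorem 4 (Characterization of uniqueness).** Let $F$ satisfy Assumption 1(i), and consider instances satisfying Assumption 1(ii) and (iii). The following are equivalent.

- (i) $F$ is polymatroidal.
- (ii) In every instance on $F$, all Nash equilibria have the same day-ahead price.
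- (iii) Every instance on $F$ that satisfies Assumption 2 has exactly one Nash equilibrium.
- (iv) $F$ is not ambiguous.

*Proof.* By Theorems 2 and 3, (i) implies (ii) and (iii). Each of these implies (iv). We assume (iv) and prove (i).

*Step 1: no tangent normal has mixed signs.* Suppose that a tangent normal $a$ has $a_n>0>a_k$. Let $A$ have the single row $a$, let $h=a_ne_k-a_ke_n$, and choose $y^\circ>0$ with $y^\circ_n$ large. The hypotheses of Lemma 5 hold, which contradicts (iv).

*Step 2: there is $w>0$ such that every nonnegative tangent normal is a positive multiple of some $w\circ\mathbf 1_S$.* For each such normal $a$ and each ordered pair $i\ne j$ in its support, draw an arc from $i$ to $j$ with label $a_j/a_i$. By Lemma 6, the labels multiply to one along every simple cycle, and hence along every closed walk. Fix a root in each connected component, and let $w_i$ be the product of the labels along any walk from the root to $i$. This is well defined, and $w_j/w_i=a_j/a_i$ on every arc.

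A closed convex set with nonempty interior is the intersection of its tangent half-spaces [12, Theorem 18.8]. Steps 1 and 2 therefore give
$$F=G\cap\{z:\ (w\circ z)(S)\le r_S\text{ for all }S\in\mathcal S\},$$
where $\mathcal S$ is a family of nonempty subsets of $\mathcal V$, and $G$ is an intersection of half-spaces with nonpositive normals. Since $G+\mathbb R^m_{\ge0}=G$, every $d\in F$ satisfies
$$K(d)=\{y\ge0:\ (w\circ y)(S)\le r_S-(w\circ d)(S)\text{ for all }S\in\mathcal S\}.\tag{11}$$

*Step 3: $w\circ K(d)$ is a polymatroid for $d\in\operatorname{int}F$.* Fix $x\ge0$ and a maximal vector $y$ of $K(d)\cap[0,x]$. By (11) and (P2), it suffices to show that $y$ maximizes $w\cdot y$ on this set. Suppose instead that the set contains $y'$ with $w\cdot y'>w\cdot y$.

The point $z=d+y$ lies in $\operatorname{int}G$. The tangent cone at $z$ is thus $T=\{h:Ah\le0\}$, where the rows of $A$ are the vectors $w\circ\mathbf 1_S$ for the constraints active at $z$. Let $W$ be the union of these sets $S$. By maximality, $y_i=x_i\ge y'_i$ for $i\notin W$. Hence $h^\circ=(y'-y)\circ\mathbf 1_W$ lies in $T$ and satisfies $w\cdot h^\circ>0$.

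Intersect $T$ with the constraints $h_i\ge0$, $h_i\le0$ or $h_i=0$, according as $h^\circ_i$ is positive, negative or zero. The result is a pointed polyhedral cone containing $h^\circ$. It therefore has an extreme ray spanned by some $h$ with $w\cdot h>0$ and support $J\subseteq W$. We check the hypotheses of Lemma 5 with $y^\circ=\mathbf 1$.

- (a) If $h$ had only one positive coordinate, an active set $S$ containing it would give $w\cdot h\le(w\circ h)(S)\le0$. So $h$ has at least two.
- (b) The constraints active on an extreme ray determine its span. Here they are the rows of $A_h$ and the equations $h_i=0$ for $i\notin J$.
- (c) If all rows of $A_h$ vanished at some $i\in J$, then $e_i$ would be a multiple of $h$ by (b), contradicting (a). The rows are nonnegative, so their sum is positive on $J$.

Thus $F$ is ambiguous, a contradiction.

*Step 4: boundary points.* Let $\rho_d(S)$ be the maximum of $(w\circ y)(S)$ over $K(d)$. By (11), it is the value of a feasible and bounded linear program whose right-hand side is affine in $d$. It is therefore continuous in $d\in F$. By Step 3, $\rho_d$ is submodular for $d\in\operatorname{int}F$, and hence for all $d\in F$. It is also nondecreasing, with $\rho_d(\emptyset)=0$. By (11), $w\circ K(d)$ is the polymatroid defined by $\rho_d$. ∎

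### E. Radial and meshed networks

Steps 1 and 2 give a simple necessary condition.

**Corollary 1 (Normals of polymatroidal networks).** If $F$ is polymatroidal, there is $w>0$ such that every tangent normal of $F$ is either nonpositive or a positive multiple of some $w\circ\mathbf 1_S$. In particular, $F$ is ambiguous if its tangent normals include both $\mathbf 1$ and a vector with two different positive entries.

*Proof.* By Theorem 4, a polymatroidal network is not ambiguous, so Steps 1 and 2 apply to it. The normal $\mathbf 1$ forces $w$ to be constant, which gives the second claim. ∎

In the linearized model of a radial feeder [13], a lower voltage limit bounds a weighted sum of the loads. The weights depend on the electrical positions of the buses. Suppose that such a limit has two different positive weights, and that both it and the substation limit on $z(\mathcal V)$ define facets of $F$. Then the feeder is ambiguous.

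**Corollary 2 (DC power flow).** Consider a connected simple graph on $\{0\}\cup\mathcal V$ with slack bus $0$. Each line has a positive susceptance and a finite positive limit on the absolute value of its flow. Let $F$ be the set of loads whose DC power flow respects these limits. Then the conditions of Theorem 4 hold if and only if the graph is a tree.

*Proof.* Let $X$ be the inverse of the susceptance Laplacian with row and column $0$ deleted, and put $e_0=0$. The flow on line $ij$ is a nonzero multiple of $g^{ij}\cdot z$, where $g^{ij}=X(e_i-e_j)$. These vectors span $\mathbb R^m$. Hence $F=-F$ is a polytope with $0$ in its interior, and Assumption 1(i) holds.

On a tree, the flow on a line is $z(S)$, where $S$ is the set of buses downstream of it. Any two of these sets are nested or disjoint. For $d\in F$, adding load cannot violate a lower bound on $z(S)$, so $K(d)$ is defined by upper bounds on the sums $y(S)$.

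Let $y$ be maximal in $K(d)\cap[0,x]$. The inclusion-maximal sets whose bounds are attained at $y$ are disjoint, and they cover every bus with $y_n<x_n$. Adding their bounds to the bounds $x_n$ at the remaining buses shows that $y$ maximizes $y(\mathcal V)$. By (P2), $K(d)$ is a polymatroid.

Now suppose that the graph has a cycle. It then has a block $B$, that is, a maximal 2-connected subgraph, with at least three vertices. Let $r$ be the vertex at which all paths from $0$ first meet $B$.

For a line $ij$ of $B$, extend $g=g^{ij}$ by $g_0=0$. This is the potential of a unit current from $i$ to $j$. Thus $g_i>g_j$ and $g_k=g_j+(g_i-g_j)p_k$, where $p_k$ is the probability that the susceptance-weighted random walk from $k$ reaches $i$ before $j$ [14]. We have $p_0=p_r$, and 2-connectivity gives $0<p_k<1$ for $k\in B\setminus\{i,j\}$. Therefore
$$g^{ij}_r=0,\qquad g^{ij}_j<g^{ij}_k<g^{ij}_i\quad(k\in B\setminus\{i,j\}).\tag{12}$$

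Since $F$ is bounded, its facet normals span $\mathbb R^m$. The lines whose limits define facets thus contain a spanning tree of the graph, and hence a spanning tree of $B$. For each such line, both $g^{ij}$ and $-g^{ij}$ are facet normals.

If one of these lines in $B$ avoids $r$, its normal has mixed signs by (12). Otherwise, two of them are $ir$ and $jr$ with $i\ne j$. Then (12) gives $g^{ir}_i>g^{ir}_j>0$ and $g^{jr}_j>g^{jr}_i>0$, which would require both $w_i>w_j$ and $w_j>w_i$. In either case, Corollary 1 shows that $F$ is not polymatroidal. ∎

## IV. Numerical Results

The instances constructed in Lemma 4 use bus-dependent utility ranges and a scenario with no hosting capacity. The following exact example shows that multiplicity also occurs without these features.

Consider a triangle with slack bus $0$, equal susceptances and a limit of $16$ on each line. The flows are $(2z_1+z_2)/3$, $(z_1+2z_2)/3$ and $(z_2-z_1)/3$. The inflexible load is $(0,0)$, $(18,0)$ or $(0,18)$, each with probability $1/3$. The supply function is $f(s)=23+s/4$. Both buses have $\bar x_n=10$ and
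$$v_n(s)=\begin{cases}57-10s,&0\le s\le3,\\ 30-s,&3\le s\le10.\end{cases}$$

The first scenario is never congested, so Assumption 2 holds. In the second, the only relevant constraint is $2y_1+y_2\le12$. The third is its mirror image.

Table I lists three equilibria. In each row, the consumption $y$ is certified by (7) with $\nu$ proportional to $(2,1)$. By symmetry,
$$b_1(x)=b_2(x)=\tfrac13\big[v_1(x_1)+v_1(y_1)+v_2(y_2)\big],$$
and in each row this equals $f(x_1+x_2)$.

**Table I.** Three equilibria of one instance.

| Volume $x$ | $y$ at $D=(18,0)$ | $(v_1(y_1),v_2(y_2))$ | $v_1(x_1)$ | Day-ahead price | Expected DSO payment |
|---|---|---|---|---|---|
| $(5,\ 5)$ | $(3.5,\ 5)$ | $(26.5,\ 25)$ | $25$ | $25.5$ | $26.5$ |
| $(8,\ 8)$ | $(2,\ 8)$ | $(37,\ 22)$ | $22$ | $27$ | $148$ |
| $(9.6,\ 9.6)$ | $(1.5,\ 9)$ | $(42,\ 21)$ | $20.4$ | $27.8$ | $235.2$ |

Additional purchases at one bus force deeper reductions at the other. This raises the redispatch price there and attracts further purchases. The expected payment of the DSO differs by a factor of almost nine between the first and third equilibria.

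## V. Conclusions and Future Work

We have extended the stochastic mean field increase-decrease game from one capacity constraint to the convex networks of Assumption 1. An equilibrium always exists. It is unique in all instances satisfying Assumption 2 exactly when the network is polymatroidal, which for DC networks with finite line limits means radial.

The converse asserts that some instance has several equilibria, so a particular instance on a meshed network may still have only one. Conditions for uniqueness in such instances remain to be found. Other open directions are finite populations and loads coupled across time slots.
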